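\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{defn}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wo}{W_*}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}

\title{Tight Identifiability Bounds for Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a recommender knows a feature vector for each user and each movie, and that ratings are bilinear in these features through an unknown $d_1\times d_2$ matrix of rank $k$. Jain and Dhillon recover this matrix from roughly $d_1d_2$ random ratings and ask how far that number can be reduced. We determine, for \emph{every} choice of features and \emph{every} matrix, how many random ratings are needed to identify the matrix. The answer lies between $M$ and $O(M\log d)$, where $d=d_1+d_2$ and $M$ is an explicit product of two matroid densities. We assume no incoherence, genericity or conditioning, and lose no factor that depends on the number of users or movies.

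We then compare identification with the two least squares problems that alternating minimization solves at the true factors. Identification never needs more than $O(\min\{k,\log d\})$ times as many ratings as they do. We construct incoherent features for which it needs $\Omega(\min\{k,\log d\})$ times as many, even though the true matrix is already locally unique at the smaller sample size. Finally, we characterize, up to a logarithm, the cost of identifying all rank-$k$ matrices from one sample. Our lower bounds apply to all estimators. Our upper bounds establish uniqueness and do not provide an efficient algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}
In inductive matrix completion, $n_1$ users have known features $x_i\in\R^{d_1}$ and $n_2$ movies have known features $y_j\in\R^{d_2}$. The ratings are $R_{ij}=x_i^T\Wo y_j$, where $\Wo=U_*\Sigma_*V_*^T$ has rank $k$. The task is to find $\Wo$ from uniformly random entries of $R$. Throughout, $d=d_1+d_2$.

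Jain and Dhillon \cite{JD13} assume that the features are incoherent and place no incoherence condition on $\Wo$. Their alternating minimization method uses $O(k^3\beta^2d_1d_2\log d)$ entries per iteration, where $\beta$ is the condition number of $R$. They leave open whether this can be lowered towards $kd\log d$. The answer must depend on the instance. For one-hot features the quadratic bound is necessary, whereas nearly linearly many entries suffice when $R$ is also incoherent \cite{Chen15}.

Their method suggests a benchmark for each instance. If $V_*$ were known, finding the other factor would be a least squares problem, and likewise if $U_*$ were known. Let $\tau$ be the expected number of entries that the harder of these two problems needs in order to have a unique solution. Let $m_*$ be the expected number needed to make $\Wo$ the only matrix of rank at most $k$ that fits the data. Clearly $m_*\geq\tau$. The converse direction has to exclude matrices far from $\Wo$, about which the two least squares problems say nothing directly. We obtain three results.\\[8pt]
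{\bf (a) Inductive Matrix Completion}: The \emph{density} of a space of feature combinations is the largest ratio, over its subspaces, of the dimension to the fraction of users on which the subspace is not identically zero. Let $D_X,D_Y$ be the densities of the two feature spaces, and $D_U,D_V$ those of the column and row spaces of $\Wo$. For every instance we prove
\[
M\ \leq\ \tau\ \leq\ m_*\ \leq\ C\min\{M\log d,\ k\tau\},\qquad M=\max\{D_XD_V,\ D_UD_Y\},
\]
with an absolute constant $C$ (Theorem~\ref{thm:imc}). Thus $M$ gives the sample complexity up to one logarithm, and for bounded rank $\tau$ gives it up to a constant. Density equals dimension times the best squared incoherence attainable by rescaling individual users (Lemma~\ref{lem:density}). In this scale-free form, incoherence is therefore necessary for each instance, and not only in the worst case.\\[8pt]
{\bf (b) Local versus Global Identifiability}: By (a), $m_*/\tau=O(\min\{k,\log d\})$. We construct incoherent features for which this ratio is attained (Theorem~\ref{thm:gap}). In the example, $O(d(k+\log d))$ entries solve both least squares problems and make $\Wo$ an isolated solution. Yet a distant matrix of rank at most $k$ continues to fit until $\Omega(kd\log d)$ entries have been seen. Hence no method can always match the least squares benchmark within a constant factor.\\[8pt]
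{\bf (c) Universal Recovery and Multi-label Learning}: Let $M_k$ be the maximum of $M$ over rank-$k$ matrices, which depends only on the features and on $k$. Any guarantee for arbitrary $\Wo$ needs $\Omega(M_k)$ entries, and $O(M_k\log d)$ entries identify all matrices of rank at most $k$ simultaneously (Theorem~\ref{thm:univ}). This answers the information-theoretic form of the question in \cite{JD13} for all features, up to one logarithm. The $d_1L$ dependence in their bound for regression with $L$ labels cannot be improved for any feature matrix.

\medskip
{\bf Related Work}: Nearly linear bounds for incoherent features and incoherent $R$ are due to Xu, Jin and Zhou \cite{XJZ13} and Chen \cite{Chen15}, and for non-convex methods to Zhang, Du and Gu \cite{ZDG18} and Yang and Ma \cite{YM26}. If the features are $\mu$-incoherent, $R$ is $\mu_0$-incoherent and $n_1=n_2=n$, Chen's bound is $O(\mu^2\mu_0^2kd\log(\mu d)\log n)$. Ours specializes to $O(\mu^2\mu_0^2kd\log d)$, but for uniqueness only. Without incoherence of $R$, Zilber and Nadler \cite{ZN22} remove the dependence on $k$ and $\beta$ from the bound of \cite{JD13} and keep the factor $d_1d_2$.

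For ordinary completion, the lower bound of Cand\`es and Tao \cite{CT10} is a worst-case bound over an incoherence class. Order-optimal guarantees for nuclear norm minimization were recently given in \cite{Har26,Yan26}. In that setting, the necessity of our two least squares conditions is the isomeric condition of Liu et al.\ \cite{LLYW18}. Singer and Cucuringu \cite{SC10} distinguish local from global completability.

Density is the normalized reciprocal of matroid strength, which governs base packing \cite{Edm65}, random spanning \cite{Kar98} and the number of small supports in a linear code \cite{Qua24,KPS24}. We borrow the idea of describing a low-rank matrix by sparse row and column bases from work on the minrank of random graphs \cite{GRW18,ABGMM20}, and we count zero patterns as in \cite{RBG01}. The closest argument we know is in Appendix~B of Yan et al.\ \cite{Yan26}. It counts witnesses for ordinary completion by perturbing bases of the target and bounding zero patterns, and its counts are powers of the matrix size. Our proof must work inside arbitrary feature spaces and cannot afford such powers, since even a factor $\log d$ would destroy the bound $m_*=O(k\tau)$. We replace enumeration by a randomized description whose cost is controlled by the time the features take to span.

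\medskip
{\bf Paper Organization}: Section~\ref{sec:general} proves the lower bounds and states a general upper bound in terms of three properties. Sections~\ref{sec:imc}, \ref{sec:gap} and \ref{sec:univ} prove (a), (b) and (c). The appendices prove the general upper bound.

\section{Identifying a Low-rank Matrix from Random Entries}\label{sec:general}
Let $X=[x_1\cdots x_{n_1}]$ and $Y=[y_1\cdots y_{n_2}]$ have ranks $d_1$ and $d_2$. Write $R=X^T\Wo Y$, and $R'=X^TW'Y$ for a competing matrix $W'$. For $I\subseteq[n_1]$ and $J\subseteq[n_2]$, put $p(I)=|I|/n_1$ and $q(J)=|J|/n_2$. Logarithms are natural, and all unspecified constants are absolute. Every definition and lemma stated for users also applies to movies.

Samples are independent and uniform in $[n_1]\times[n_2]$. They \emph{identify} $\Wo$ if no other matrix of rank at most $k$ has the same sampled ratings. Let $m_*$ be the expected number of samples until this happens. When $\Wo$ has rank $k\geq1$, define
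\[
\cL_1=\{UV_*^T: U\in\R^{d_1\times k}\},\qquad \cL_2=\{U_*V^T: V\in\R^{d_2\times k}\}.
\]
Let $\tau_a$ be the expected number of samples until the sampling map is injective on $\cL_a$, and let $\tau=\max\{\tau_1,\tau_2\}$. Let $T_X$ be the expected number of uniform draws from the $x_i$ needed to span $\R^{d_1}$.

\begin{defn}
For a subspace $E\subseteq\R^{d_1}$, let $\supp E=\{i: x_i^Tu\neq0\text{ for some }u\in E\}$. The density of $E\neq0$ is
\[
D_X(E)=\max_{0\neq E'\subseteq E}\ \frac{\dim E'}{p(\supp E')}.
\]
With $\cU,\cV$ the column and row spaces of $\Wo$, put $D_X=D_X(\R^{d_1})$, $D_Y=D_Y(\R^{d_2})$, $D_U=D_X(\cU)$, $D_V=D_Y(\cV)$ and $M=\max\{D_XD_V,D_UD_Y\}$.
\end{defn}

As in \cite{JD13}, call $E$ $\mu$-incoherent if the leverage scores of $X^TE$, that is, the squared row norms of an orthonormal basis, are at most $\mu^2\dim E/n_1$. Multiplying individual vectors $x_i$ by positive scalars changes neither densities nor identifiability. The next lemma collects known facts \cite{Bar98,Kar98} in our notation.

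\begin{lemma}\label{lem:density}
The ratio $D_X(E)/\dim E$ is the infimum of $\mu^2$ such that $E$ is $\mu$-incoherent after some rescaling of the users. Also, $T_X\leq D_X(1+\log d_1)$.
\end{lemma}
\begin{proof}
The leverage scores of a subspace $E'\subseteq E$ sum to $\dim E'$, vanish off $\supp E'$, and are at most those of $E$. Hence $D_X(E)\leq\mu^2\dim E$.

Conversely, let the columns of $B$ be a basis of $E$ and scale $x_i$ by $e^{t_i/2}$. By Cauchy--Binet, the leverage vector is the gradient of $\log\sum_{|I|=\dim E}\det(X_I^TB)^2\exp(\sum_{i\in I}t_i)$. As for any finite exponential family, this gradient ranges over the relative interior of the convex hull of the exponent vectors. These are the indicators of the sets $I$ with nonzero determinant. By Lemma~\ref{lem:light}, their hull contains a point with all coordinates at most $D_X(E)/n_1$.

Finally, if the drawn vectors span a space of codimension $c$, the next draw enlarges it with probability at least $c/D_X$. Sum the waiting times.
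\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\Wo$ have rank $k\geq1$. Then
\[
M\leq\tau\leq m_*\qquad\text{and}\qquad \max\{D_VT_X,\ D_UT_Y\}\leq k\tau .
\]
The probability that $m$ samples identify $\Wo$ is at most $m/M$. Moreover, every neighborhood of $\Wo$ supports a prior on rank-$k$ matrices under which any estimator is exactly correct with probability at most $m/M$.
\end{theorem}
\begin{proof}
Both $\cL_1$ and $\cL_2$ contain $\Wo$ and consist of matrices of rank at most $k$. So identification requires injectivity on both, and $\tau\leq m_*$.

Suppose by symmetry that $M=D_XD_V$, and let $E\subseteq\R^{d_1}$ and $E'\subseteq\cV$ attain these two densities. The space $E\otimes E'\subseteq\cL_1$ is invisible to samples outside $\supp E\times\supp E'$. Injectivity therefore requires $\dim E\cdot\dim E'$ samples in this rectangle, which has probability $\dim E\cdot\dim E'/M$. Wald's identity gives $\tau\geq M$, and Markov's inequality gives the bound $m/M$. As the prior, take the uniform distribution on a small ball of $\cL_1$ around $\Wo$. When injectivity fails, the posterior has no atoms.

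Let $v\in\cV\setminus\{0\}$ minimize $w=q(\supp v)$, so that $D_V\leq k/w$. Injectivity on $\{uv^T:u\in\R^{d_1}\}$ requires the users of the samples with $y_j^Tv\neq0$ to span $\R^{d_1}$. Hence $\tau\geq T_X/w\geq D_VT_X/k$. The other bound is symmetric.
\end{proof}

For the upper bound we need a version of density relative to a subset of users. Let $r_E(I)=\dim(X_I^TE)$, and write $r=r_{\R^{d_1}}$. The \emph{closure} $\cl I$ is the set of users whose features lie in the span of $\{x_i\}_{i\in I}$. A \emph{flat} is a set equal to its closure.

\begin{defn}
A subspace $E$ is $\lambda$-spread on $F\subseteq[n_1]$ if $r_E(F)-r_E(I)\leq\lambda\,p(F\setminus I)$ for all $I\subseteq F$.
\end{defn}

The left side equals $\dim(E_I/E_F)$, where $E_I=\{u\in E:X_I^Tu=0\}$. It follows that subspaces of a $\lambda$-spread space are $\lambda$-spread, and that $E$ is $D_X(E)$-spread on $[n_1]$.

\begin{theorem}\label{thm:general}
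Let $\Wo$ have rank at most $k$, where $k\geq1$. Let $0<\lambda_1\leq8D_X$ and $0<\lambda_2\leq8D_Y$, and put
\[
N=\lambda_1D_Y+\lambda_2D_X,\qquad \Lambda=\lambda_1T_Y+\lambda_2T_X+N\log(2k).
\]
Let $\cW$ be a set of matrices $W'\neq\Wo$ of rank at most $k$. Suppose that each $W'\in\cW$ has flats $F\subseteq[n_1]$ and $G\subseteq[n_2]$, which may depend on $W'$, with the following properties:
\begin{enumerate}
\item {\bf Spread features}: $\R^{d_1}$ is $4D_X$-spread on $F$, and $\R^{d_2}$ is $4D_Y$-spread on $G$.
\item {\bf Spread factors}: The column spaces of $\Wo$ and $W'$ are each $\lambda_1$-spread on $F$, and their row spaces are each $\lambda_2$-spread on $G$.
\item {\bf Rank deficit}: $\max\{\lambda_1p(F^c),\lambda_2q(G^c)\}\leq3\,|\rank R_{FG}-\rank R'_{FG}|$.
\end{enumerate}
If $m\geq C\Lambda$, then with probability at least $1-e^{-m/(CN)}$, every $W'\in\cW$ disagrees with $\Wo$ on one of the first $m$ sampled ratings.
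\end{theorem}

The proof is in Appendix~\ref{app:general}, and its idea is as follows. Suppose that $R'$ differs from $R$ on a fraction $\eps$ of the entries. Property~2 gives row and column bases of $R'$ that contain few disagreements, and these rows and columns determine $R'_{FG}$. Property~1 confines them to spaces of total dimension $O(\eps N)$. Property~3 bounds the sizes of $F^c$ and $G^c$ in terms of $\eps$. We show that this description can be guessed at random with probability $e^{-O(\eps\Lambda)}$. On the other hand, the sample misses some matrix with a given description with probability only $e^{-\Omega(\eps m)}$.

\section{Inductive Matrix Completion}\label{sec:imc}
We now match the lower bounds for every instance. A competitor $W'$ may have factors concentrated on very few users, so we cannot take $F$ and $G$ to be everything. We instead delete the users and movies on which it is concentrated. This costs $W'$ more rank than it costs $\Wo$, so the two matrices still disagree on what remains.

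\begin{lemma}\label{lem:trim}
Let $\Wo$ have rank $k\geq1$, and let $\lambda_1=8D_U$ and $\lambda_2=8D_V$. Every $W'$ of rank at most $k$ has flats $F,G$ with Properties 1, 2 and 3 of Theorem~\ref{thm:general}.
\end{lemma}
\begin{proof}
Let $\cU',\cV'$ be the column and row spaces of $W'$. Choose $F\subseteq[n_1]$ to minimize
\[
\Phi(F)=p(F^c)+\frac{r_{\cU}(F)+r_{\cU'}(F)}{\lambda_1}+\frac{r(F)}{4D_X},
\]
and choose $G$ in the same way. Taking the closure changes none of the ranks, so $F$ and $G$ are flats.

\emph{Proof of Properties 1 and 2.} For $I\subseteq F$, the inequality $\Phi(I)\geq\Phi(F)$ says that $p(F\setminus I)$ is at least the sum of the three weighted rank differences. Each of them is nonnegative, so each is at most $p(F\setminus I)$.

\emph{Proof of Property 3.} Let $\alpha=p(F^c)$. By the definition of density, $k-r_{\cU}(F)\leq\lambda_1\alpha/8$ and $d_1-r(F)\leq D_X\alpha$. Thus $\Phi(F)\leq\Phi([n_1])$ gives
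\[
\alpha\leq\frac{\alpha}{8}+\frac{k-r_{\cU'}(F)}{\lambda_1}+\frac{\alpha}{4},\qquad\text{that is,}\qquad r_{\cU'}(F)\leq k-\tfrac58\lambda_1\alpha .
\]
The same holds for $G$. With $g=\max\{\lambda_1p(F^c),\lambda_2q(G^c)\}$, we get $\rank R'_{FG}\leq k-5g/8$. Sylvester's rank inequality gives $\rank R_{FG}\geq r_{\cU}(F)+r_{\cV}(G)-k\geq k-g/4$. The difference is at least $3g/8\geq g/3$.
\end{proof}

\begin{theorem}\label{thm:imc}
For all $X,Y$ and every $\Wo$ of rank $k\geq1$,
\[
M\leq\tau\leq m_*\leq C\big(D_VT_X+D_UT_Y+M\log(2k)\big)\leq C'\min\{M\log d,\ k\tau\}.
\]
For $\gamma\in(0,1)$, any $m\geq C'M\log(d/\gamma)$ samples identify $\Wo$ with probability at least $1-\gamma$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trim}, Theorem~\ref{thm:general} applies to the set of all $W'\neq\Wo$ of rank at most $k$, with $N\leq16M$. A batch of $\lceil C\Lambda\rceil$ samples identifies $\Wo$ with probability at least $1/2$, so $m_*=O(\Lambda)$. Lemma~\ref{lem:density} gives $\Lambda=O(M\log d)$, and Theorem~\ref{thm:lower} gives $\Lambda=O(k\tau)$ and the lower bounds. The last claim follows from the failure probability in Theorem~\ref{thm:general}.
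\end{proof}

The last claim and the bound $m/M$ also hold for a uniformly random set of $m$ entries, which is the model of \cite{JD13}. Such a set can be coupled to contain $m$ independent samples, and the bound $m/M$ used only the expected number of samples in a rectangle.

\section{Local versus Global Identifiability}\label{sec:gap}
Theorem~\ref{thm:imc} gives $m_*=O(\min\{k,\log d\}\,\tau)$. In this section we show that the factor is needed. It is needed even if $\tau$ is replaced by the time to injectivity on the tangent space $\cL_1+\cL_2$, after which $\Wo$ is an isolated solution.

In the construction, only a small group of users has nonzero ratings, and the movies fall into $k$ genres. The true matrix ignores the genres. A competitor that uses only the genres has many parameters that the other users have not yet constrained. It spends these on memorizing the observed ratings of the small group.

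\begin{theorem}\label{thm:gap}
For all sufficiently large $h$ and all $1\leq k\leq h^{1/5}$, there are $2$-incoherent features with $d_1=h+k$ and $d_2=2k$, and a rank-$k$ matrix $\Wo$ with $M=\Theta(kh)$, such that:
\begin{enumerate}
\item The sampling map is injective on $\cL_1+\cL_2$ after $O(h(k+\log h))$ samples in expectation.
\item With probability $1-o(1)$, the first $\lfloor\frac13kh\log h\rfloor$ samples do not identify $\Wo$.
\end{enumerate}
Consequently $m_*=\Theta(M\log d)$ and $m_*/\tau=\Theta(\min\{k,\log d\})$.
\end{theorem}
\begin{proof}
There are $n_1=h^3$ users. For each $a\in[h]$, there are $h(h-k)$ \emph{ordinary} users of type $a$, with feature vector $e_a\in\R^{h+k}$. The features of the remaining $kh^2$ \emph{special} users are the columns of a Cauchy matrix, all of whose square submatrices are nonsingular. Each type has probability between $1/(2h)$ and $1/h$, and the special users have total probability $k/h$.

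The movies have features $(e_b,t,t^2,\dots,t^k)\in\R^{2k}$, where $b\in[k]$ is the genre and $t\in[2k]$. A vector whose last $k$ coordinates are not all zero is orthogonal to at most half of them, since a nonzero polynomial of degree at most $k$ has at most $k$ roots. Let
\[
\Wo=\begin{pmatrix}0_{h\times k}&0_{h\times k}\\0_{k\times k}&I_k\end{pmatrix}.
\]

A nonzero vector is orthogonal to fewer than $h+k$ special users. So if the support of $E\neq0$ contains exactly $j$ ordinary types, then $p(\supp E)\geq(j+k)/(2h)$, while $\dim E\leq j+k$. Hence $D_X\leq2h$. A nonzero subspace of $\R^{2k}$ either has support of measure at least $1/2$, or uses only genre coordinates, in which case its support contains at least as many genres as its dimension. Hence $D_Y\leq4k$. This gives $kh\leq M\leq8kh$. By Lemma~\ref{lem:density}, a rescaling makes both feature spaces $2$-incoherent. It affects neither claim, so we keep the original scale.

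\emph{Proof of Part 1.} The space $\cL_1+\cL_2$ consists of the matrices $\Delta$ whose upper left $h\times k$ block is zero. We follow the space of such $\Delta$ that vanish on all samples so far.

Row $a\leq h$ of $\Delta$ has $k$ free coordinates. Until the samples of type $a$ force them to zero, each sample adds an independent equation on them with probability at least $1/(4h)$. By a Chernoff bound and a union bound, the first $h$ rows are forced to zero after $O(h(k+\log h))$ samples in expectation.

Write the last $k$ rows as $[Z_1\ Z_2]$. While the surviving space has an element with $Z_2\neq0$, each sample lowers its dimension with probability at least $k/(4h)$. Indeed, $[Z_1\ Z_2]y_j\neq0$ for at least half of the movies, and fewer than $k$ special users have their last $k$ coordinates orthogonal to this vector. The dimension is at most $2k^2$, so this phase takes at most $8kh$ samples in expectation.

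After that, column $b$ of $Z_1$ is forced to zero once $k$ distinct special users have been sampled with genre $b$. Each sample supplies a new one with probability at least $1/(2h)$. All $k$ columns are thus forced to zero after $O(kh)$ further samples in expectation.

\emph{Proof of Part 2.} Let $m=\lfloor\frac13kh\log h\rfloor$. The expected number of samples with a special user is at most $h^{2/5}\log h$. The expected number of pairs of samples with the same special user is at most $m^2k/h^4=o(1)$. So, with probability $1-o(1)$, there are at most $\sqrt h$ special samples and their users are distinct.

Let $A_b$ be the set of types never sampled with genre $b$. Then $\E|A_b|\geq h(1-\frac1{kh})^m\geq h^{2/3}/2$. The events $a\in A_b$ are pairwise negatively correlated, so Chebyshev's inequality gives $\Pr(|A_b|<\sqrt h)=O(h^{-2/3})$. With probability $1-o(1)$, all $k$ sets $A_b$ have at least $\sqrt h$ elements.

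On these events, the Cauchy property lets us choose $u_b\in\R^{h+k}$, supported on $A_b$, with $x_i^Tu_b=R_{ij}$ for every special sample $(i,j)$ of genre $b$. Put $W'=[u_1\ \cdots\ u_k\ \ 0]$. It has rank at most $k$, differs from $\Wo$, and fits the special samples. On an ordinary sample of type $a$ and genre $b$ it predicts $u_b(a)=0$, which is also correct.

Thus $m_*=\Omega(kh\log h)$, while $\tau=O(h(k+\log h))$. Theorem~\ref{thm:imc} supplies the matching upper bounds.
\end{proof}

\section{Universal Recovery and Multi-label Learning}\label{sec:univ}
The guarantee of \cite{JD13} holds for an arbitrary fixed $\Wo$. We now find the cost of such a guarantee for given features. For $1\leq k\leq\min\{d_1,d_2\}$, define
\[
D_X^{(k)}=\max_{1\leq\dim E\leq k}\frac{\dim E}{p(\supp E)},\qquad M_k=\max\{D_XD_Y^{(k)},\ D_X^{(k)}D_Y\}.
\]

\begin{theorem}\label{thm:univ}
There is a fixed rank-$k$ matrix that $m$ samples identify with probability at most $m/M_k$. If $m\geq CM_k\log(d/\gamma)$, then with probability at least $1-\gamma$ the samples identify all matrices of rank at most $k$ simultaneously.
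\end{theorem}
\begin{proof}
Extend the subspaces attaining $D_X^{(k)}$ and $D_Y^{(k)}$ to dimension $k$, and take $\Wo$ with these column and row spaces. Then $M=M_k$, and Theorem~\ref{thm:lower} gives the first claim.

For the second, apply Theorem~\ref{thm:general} with target $0$, rank bound $2k$, $\lambda_1=2D_X^{(k)}$, $\lambda_2=2D_Y^{(k)}$, $F=[n_1]$ and $G=[n_2]$. Properties 1 and 3 are immediate. Property 2 holds because a space of dimension $j\leq2k$ contains one of dimension $\lceil j/2\rceil\leq k$. Here $N\leq4M_k$ and $\Lambda=O(M_k\log d)$. So, with the stated probability, no nonzero matrix of rank at most $2k$ vanishes on all samples.
\end{proof}

For $O(1)$-incoherent features, $M_k=\Theta(d_1D_Y^{(k)}+d_2D_X^{(k)})$. When $d_1=d_2$, a guarantee with $\widetilde O(kd)$ entries is therefore possible exactly when $D_X^{(k)}$ and $D_Y^{(k)}$ are both $\widetilde O(k)$. This is the case for features in general position with $n_1\geq2d_1$ and $n_2\geq2d_2$. In contrast, if users have on average $s$ nonzero features, then some coordinate has support of measure at most $s/d_1$. So $M_k\geq d_1d_2/s$, whatever the movie features are.

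Multi-label regression with $L$ labels is the case $Y=I_L$. Here $D_Y^{(k)}=D_Y=L$, so $M_k=LD_X\geq d_1L$ for every $X$ and every $k$. For a particular $\Wo$, Theorem~\ref{thm:imc} gives the possibly much smaller value $\max\{D_XD_V,LD_U\}$, up to one logarithm.

\appendix
\section{Preliminaries}\label{app:prelim}
We use the \emph{skeleton formula}: if $I$ and $J$ index a row basis and a column basis of a matrix $A$, then $A_{IJ}$ is invertible and $A=A_{\cdot J}A_{IJ}^{-1}A_{I\cdot}$. A \emph{basis of $F$ for $E$} is a set $I\subseteq F$ with $|I|=r_E(I)=r_E(F)$. The row bases of $R_{FG}$ are the bases of $F$ for the subspace of $\cU$ spanned by $\{\Wo y_j\}_{j\in G}$. The first lemma is the fractional form of Edmonds' base packing theorem \cite{Edm65}.

\begin{lemma}\label{lem:light}
Let $E$ be $\lambda$-spread on $F$. For every $f:F\to[0,\infty)$, some basis $I$ of $F$ for $E$ has $\sum_{i\in I}f(i)\leq\frac{\lambda}{n_1}\sum_{i\in F}f(i)$. There is also a random basis with $\Pr(i\in I)\leq\lambda/n_1$ for all $i$.
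\end{lemma}
\begin{proof}
Choose $I$ greedily in increasing order of $f$. The number of its elements with $f>t$ is $r_E(F)-r_E(\{f\leq t\})\leq\lambda\,p(\{f>t\})$. Integrate over $t\geq0$. The second claim follows from the first by the minimax theorem.
\end{proof}

\begin{lemma}\label{lem:rank}
Let the column space of $\Wo$ be $\lambda$-spread on $F$, and its row space $\lambda'$-spread on $G$. If $R$ and $R'$ differ in $\eps n_1n_2$ entries of $F\times G$, then $\rank R'_{FG}\geq\rank R_{FG}-\lambda\lambda'\eps$.
\end{lemma}
\begin{proof}
Take independent random row and column bases $I,J$ of $R_{FG}$ from Lemma~\ref{lem:light}. The matrix $R_{IJ}$ is invertible, and it differs from $R'_{IJ}$ in at most $\lambda\lambda'\eps$ entries on average. Changing one entry lowers the rank by at most one.
\end{proof}

Put $t_X=6T_X+32D_X\log(13k)$. A \emph{probe} of a set of users contains each of them independently with probability $1-e^{-t_X/n_1}$.

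\begin{lemma}\label{lem:probe}
Let $\R^{d_1}$ be $4D_X$-spread on a flat $F$. Let $S\subseteq F$ and $\eta\geq\max\{p(F\setminus S),\,p(F^c)/(12k)\}$. If $\Pi$ is a probe of a set $S'\supseteq S$, then
\[
\Pr\big(\Pi\subseteq S\ \text{ and }\ p(F\setminus\cl\Pi)\leq2\eta\big)\geq\tfrac12\exp\big(-t_X\,p(S'\setminus S)\big).
\]
\end{lemma}
\begin{proof}
The exponential factor equals $\Pr(\Pi\subseteq S)$, and conditionally on this event $\Pi$ is a probe of $S$. So assume $S'=S$.

Draw uniform users from $[n_1]$ at the times of a rate-one Poisson process. Let $\Pi_t$ be the set of those drawn by time $t$ that lie in $S$, so that $\Pi_{t_X}$ is a probe of $S$. By Markov's inequality, it suffices to show that $w_t=p(F\setminus\cl\Pi_t)$ falls to at most $2\eta$ in expected time at most $t_X/2$.

Let $\sigma$ be the time at which all the drawn users span $\R^{d_1}$, so $\E\sigma=T_X$. If $\eta=0$, then $S=[n_1]$ and we are done. Otherwise let $c_t=r(F)-r(\Pi_t)$. The number $c_\sigma$ is at most the number of draws outside $S$ up to time $\sigma$. Optional stopping gives $\E c_\sigma\leq p(S^c)T_X\leq13k\eta T_X$.

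Write $D=4D_X$. While $w_t>2\eta$, spreadness gives $w_t\geq c_t/D$, and $c_t$ decreases by one at rate
\[
p(S\setminus\cl\Pi_t)\geq w_t-\eta\geq\frac{w_t}{2}\geq\frac{2D\eta+c_t}{4D}.
\]
Also $c_t=0$ implies $w_t=0$. By Jensen's inequality, the expected time needed after $\sigma$ is at most
\[
\E\sum_{c=1}^{c_\sigma}\frac{4D}{2D\eta+c}\leq4D\,\E\log\Big(1+\frac{c_\sigma}{2D\eta}\Big)\leq4D\log\Big(1+\frac{13kT_X}{2D}\Big)\leq4D\log(13k)+2T_X.
\]
Adding $\E\sigma$ gives $t_X/2$.
\end{proof}

A \emph{test} is an array $f=(f_{ij})$, indexed by $[n_1]\times[n_2]$, of real polynomials of degree at most $k+1$ in common variables $\theta$. Let $Z(\theta)=\{(i,j):f_{ij}(\theta)\neq0\}$. The next lemma combines double sampling \cite{HW87} with the argument of \cite{RBG01}.

\begin{lemma}\label{lem:hit}
Fix a test with at most $s$ variables, where $s\geq1$, and let $m\eps\geq C_0s\log(2k)$. The probability that $m$ samples miss some set $Z(\theta)$ with $|Z(\theta)|\geq\eps n_1n_2$ is at most $7\cdot2^{-m\eps/4}$.
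\end{lemma}
\begin{proof}
If such a set exists, a second independent sample of size $m$ hits it at least $m\eps/2$ times with probability at least $1/2$, by Chebyshev's inequality. Pair up the two samples and condition on the unordered pairs. Each $\theta$ defines a \emph{pattern}, namely the set of those of the $2m$ positions that lie in $Z(\theta)$. A given pattern of size $j$ falls entirely in the second sample with probability at most $2^{-j}$.

For each pattern $P$ of size $j$, choose $\theta_P$ realizing it, and let $g_P$ be the product of its $j$ polynomials. For two patterns of size $j$, we have $g_P(\theta_{P'})\neq0$ exactly when $P=P'$. So the $g_P$ are linearly independent, and there are at most $\binom{(k+1)j+s}{s}\leq(e+e(k+1)j/s)^s$ of them. For $j\geq m\eps/2$ and $C_0$ large, this is at most $2^{j/2}$. The required probability is therefore at most $2\sum_{j\geq m\eps/2}2^{-j/2}\leq7\cdot2^{-m\eps/4}$.
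\end{proof}

\section{Proof of the General Upper Bound}\label{app:general}
\begin{lemma}\label{lem:guess}
Under the hypotheses of Theorem~\ref{thm:general}, there is a single random test with the following property. Every $W'\in\cW$ has an integer level $\ell\geq0$ such that, with probability at least $\exp(-C_12^\ell\Lambda/N)$, the test has at most $C_12^\ell$ variables and some $\theta$ satisfies
\[
Z(\theta)\subseteq\{(i,j):R_{ij}\neq R'_{ij}\},\qquad |Z(\theta)|\geq\frac{2^\ell}{16N}\,n_1n_2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Draw the test independently of the sample $\Omega$. Let $B_\ell(\Omega)$ be the probability, over the test, that it has at most $C_12^\ell$ variables and that $\Omega$ misses some $Z(\theta)$ of size at least $2^\ell n_1n_2/(16N)$. Since $m\geq CN\log(2k)$, Lemma~\ref{lem:hit} gives $\E B_\ell\leq7\cdot2^{-2^\ell m/(64N)}$.

If some $W'$ of level $\ell$ fits $\Omega$, then $B_\ell(\Omega)\geq\exp(-C_12^\ell\Lambda/N)$. By Markov's inequality, the failure probability is at most
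\[
\sum_{\ell\geq0}7\exp\Big(-\frac{2^\ell}{N}\Big(\frac{m\log2}{64}-C_1\Lambda\Big)\Big)\leq e^{-m/(CN)}
\]
when $m\geq C\Lambda$ and $C$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
We give a randomized procedure that knows $X,Y,\Wo,k,\lambda_1,\lambda_2$, but not $W'$, $F$ or $G$. If an instruction cannot be carried out, it returns the zero test. We fix $W'$ and its flats only for the analysis, and put $\alpha=p(F^c)$ and $\alpha'=q(G^c)$. Each step is also performed with users and movies exchanged. Note that $\lambda_2t_X+\lambda_1t_Y=O(\Lambda)$ and $\lambda_1\lambda_2\leq4N$.

\medskip\noindent{\bf Step 1: The rectangle.} The procedure takes $\Fh$ to be the closure of a probe of $[n_1]$, and likewise $\Gh$. Apply Lemma~\ref{lem:probe} with $S=F$ and $\eta=\alpha/(12k)$. With probability at least $\frac14\exp(-t_X\alpha-t_Y\alpha')$,
\begin{equation}\label{eq:approx}
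\Fh\subseteq F,\quad p(F\setminus\Fh)\leq\frac{\alpha}{6k},\qquad \Gh\subseteq G,\quad q(G\setminus\Gh)\leq\frac{\alpha'}{6k}.
\end{equation}
Assume \eqref{eq:approx}. Property 3 gives $\lambda_1\alpha\leq3k$, so $\lambda_1p(F\setminus\Fh)\leq1/2$. Let $E$ be any space that is $\lambda_1$-spread on $F$. Since ranks are integers, $r_E(\Fh)=r_E(F)$. Moreover $E$ is $2\lambda_1$-spread on $\Fh$, because a rank difference $c\geq1$ for $I\subseteq\Fh$ implies $\lambda_1p(\Fh\setminus I)\geq c-1/2\geq c/2$. In particular,
\[
\rho:=\rank R_{\Fh\Gh}=\rank R_{FG},\qquad \rho':=\rank R'_{\Fh\Gh}=\rank R'_{FG}.
\]

Let $R$ and $R'$ differ in $\eps n_1n_2$ entries of $\Fh\times\Gh$, and put $z=4\lambda_1\lambda_2\eps$. Apply Lemma~\ref{lem:rank} in both directions, and then Property 3, to get
\begin{equation}\label{eq:z}
|\rho-\rho'|\leq z\leq16N\eps,\qquad \alpha\leq12\lambda_2\eps,\qquad \alpha'\leq12\lambda_1\eps.
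\end{equation}
For $i\in\Fh$ and $j\in\Gh$, define the weights
\[
a(i)=q(\{j\in\Gh:R_{ij}\neq R'_{ij}\}),\qquad b(j)=p(\{i\in\Fh:R_{ij}\neq R'_{ij}\}).
\]
By Lemma~\ref{lem:light}, $R'_{\Fh\Gh}$ has row and column bases $I^*,J^*$ with
\begin{equation}\label{eq:star}
\sum_{i\in I^*}a(i)\leq2\lambda_1\eps,\qquad\sum_{j\in J^*}b(j)\leq2\lambda_2\eps.
\end{equation}
These two bases are used only in the analysis.

We claim that $16N\eps\geq1$. This follows from \eqref{eq:z} if $z\geq1$. If $z<1$, then $\rho=\rho'$, so $\alpha=\alpha'=0$ and the rectangle is the whole matrix. If $R$ and $R'$ agreed on the rows $I^*$ and the columns $J^*$, the skeleton formula would give $R=R'$, contradicting $W'\neq\Wo$. So one of these rows or columns of $R'-R$ is nonzero. A nonzero row has weight at least $1/D_Y$, and a nonzero column has weight at least $1/D_X$. Now \eqref{eq:star} gives $2N\eps\geq1$.

Each outcome satisfying \eqref{eq:approx} thus has $2^\ell\leq16N\eps<2^{\ell+1}$ for some $\ell\geq0$. Some value of $\ell$ has conditional probability at least $2^{-\ell-1}$, and we take it as the level of $W'$. By \eqref{eq:z}, Step 1 yields an outcome of this level with probability $\exp(-O(2^\ell\Lambda/N))$. Fix such an outcome.

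Call an event \emph{affordable} if its probability, given any successful outcome of the earlier steps, is at least $e^{-O(\eps\Lambda)}$. It remains to succeed on a bounded number of affordable events. Since $N\eps\geq1/16$, any event of probability $(2k)^{-O(1+N\eps)}$ is affordable. This covers guessing an integer in $\{0,\dots,k\}$ uniformly. It also covers guessing a subset of size $O(N\eps)$ of a known set of size at most $k$, by choosing first the size and then the subset uniformly.

\medskip\noindent{\bf Step 2: Users on which the factors agree.} Let $S=\{i\in\Fh:R_{iJ^*}=R'_{iJ^*}\}$. This is a flat, and $p(\Fh\setminus S)\leq2\lambda_2\eps$ by \eqref{eq:star}. The procedure takes $\Ft$ to be the closure of a new probe of $\Fh$. By Lemma~\ref{lem:probe} with $\eta=2\lambda_2\eps+\alpha/(6k)$, the following event is affordable:
\begin{equation}\label{eq:tilde}
\Ft\subseteq S,\qquad p(\Ft^c)\leq\alpha+2\eta=O(z/\lambda_1).
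\end{equation}

\medskip\noindent{\bf Step 3: Light bases.} We show that it is affordable to produce row and column bases $I,J$ of $R'_{\Fh\Gh}$ with
\begin{equation}\label{eq:light}
\sum_{i\in I}a(i)\leq12\lambda_1\eps,\qquad\sum_{j\in J}b(j)\leq12\lambda_2\eps.
\end{equation}
The procedure draws independent random bases $I_0,J_0$ of the known matrix $R_{\Fh\Gh}$, with marginals at most $2\lambda_1/n_1$ and $2\lambda_2/n_2$. By Markov's inequality, with probability at least $1/4$ their weights are at most $8\lambda_1\eps$ and $8\lambda_2\eps$, and $I_0\times J_0$ contains at most $4z$ disagreements. Then $\rank R'_{I_0J_0}\geq\rho-4z$. So deleting at most $4z$ elements of $I_0$ leaves a set $I$ of independent rows of $R'_{\Fh\Gh}$, and at most $\min\{k,5z\}$ rows remain to be added. The procedure guesses the deleted set and the number of missing rows, and then adds rows one at a time.

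To do so it uses a fixed flag in the column space $\cU$ of $\Wo$. Let $E_0=0$, and obtain $E_l$ from $E_{l-1}$ by adding a vector of $\cU\setminus E_{l-1}$ with smallest support. The supports of the added vectors are nondecreasing in size. Hence, if $l$ is the least index with $E\subseteq E_l$, then
\begin{equation}\label{eq:flag}
p(\supp E_l)\leq k\,p(\supp E).
\end{equation}
For each missing row, the procedure picks $l\in\{0,\dots,\dim\cU\}$ uniformly, and adds to $I$ a uniform element of $\supp E_l\cup\Ft^c$.

Suppose that $c\geq1$ rows are still missing. Let $H\subseteq\Fh$ index the rows of $R'_{\Fh\Gh}$ outside the span of the current rows $I$. Spreadness gives $p(H)\geq c/(2\lambda_1)$. Since $J^*$ is a column basis, $i\in\Fh$ lies in $H$ exactly when $R'_{iJ^*}v\neq0$ for some $v\in\ker R'_{IJ^*}$. For $i\in\Ft$ we may replace $R'_{iJ^*}$ by $R_{iJ^*}$. Therefore
\[
H\cap\Ft=\supp E\cap\Ft,\qquad\text{where }E=\Wo Y_{J^*}\ker R'_{IJ^*}\subseteq\cU .
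\]
For the index $l$ in \eqref{eq:flag}, the set $\supp E_l\cup\Ft^c$ contains $H$. By \eqref{eq:tilde}, its measure is at most
\[
k\,p(H)+(k+1)\,p(\Ft^c)=O(k(1+z))\,p(H).
\]
So, with probability $\Omega(1/(k^2(1+z)))$, the new row $i_c$ is among the $\lceil|H|/2\rceil$ elements of $H$ of smallest weight. Success for all the missing rows is affordable, because $\log(1+z)\leq\log k+z/k$ gives
\[
\min\{k,5z\}\cdot\log O\big(k^2(1+z)\big)=O(z\log(2k))=O(\eps\Lambda).
\]

On this event, $p(\{i\in\Fh:a(i)\geq a(i_c)\})\geq c/(4\lambda_1)$ for each $c$. The number of indices $c$ with $a(i_c)>t$ is at most the largest such $c$, and hence at most $4\lambda_1p(\{a>t\})$. Integrating over $t$ gives $\sum_ca(i_c)\leq4\lambda_1\eps$. This proves \eqref{eq:light}.

\medskip\noindent{\bf Step 4: Small spaces for the basis columns.} For $j\in J$, let $S_j=\{i\in\Fh:R_{ij}=R'_{ij}\}$ and $\eta_j=b(j)+\alpha/(6k)$. Then $p(F\setminus S_j)\leq\eta_j$, and $\sum_{j\in J}\eta_j\leq14\lambda_2\eps$ by \eqref{eq:z} and \eqref{eq:light}. If $b(j)>0$, then $S_j$ is a flat properly contained in $F$, so Property 1 gives $4D_X\eta_j\geq1$. There are thus $O(N\eps)$ columns $j\in J$ with $b(j)>0$, and the procedure guesses which they are.

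For each of them it draws an independent probe $\Pi_j$ of $\Fh$ and sets
\[
K_j=\{X_{\Fh}^Tu:\ X_{\Pi_j}^Tu=0\}\subseteq\R^{\Fh}.
\]
For the other columns it sets $K_j=0$. By Lemma~\ref{lem:probe}, with probability at least $2^{-O(N\eps)}\exp(-t_X\sum_{j\in J}b(j))$, every probe satisfies $\Pi_j\subseteq S_j$ and $p(F\setminus\cl\Pi_j)\leq2\eta_j$. This event is affordable. On it, $K_j$ contains the column $(R'-R)_{\Fh j}$ for every $j\in J$. For the probed columns, Property 1 gives
\[
\dim K_j=r(\Fh)-r(\Pi_j)\leq r(F)-r(\cl\Pi_j)\leq8D_X\eta_j .
\]
Hence $\sum_j\dim K_j=O(N\eps)$. In the same way we obtain spaces $K'_i\subseteq\R^{\Gh}$, for $i\in I$, that contain the rows $(R'-R)_{i\Gh}$ and have total dimension $O(N\eps)$.

\medskip\noindent{\bf Step 5: The test.} Let $\theta$ consist of the coordinates of vectors $\xi_j\in K_j$ and $\zeta_i\in K'_i$ in bases of these spaces. There are $O(N\eps)=O(2^\ell)$ variables. Let $P(\theta)$ be $R_{\Fh J}$ with $\xi_j$ added to column $j$, and let $Q(\theta)$ be $R_{I\Gh}$ with $\zeta_i$ added to row $i$. The procedure returns
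\[
f_{ij}(\theta)=\det\begin{pmatrix}P(\theta)_{IJ}&Q(\theta)_{Ij}\\ P(\theta)_{iJ}&R_{ij}\end{pmatrix}\quad\text{for }(i,j)\in\Fh\times\Gh,
\]
and $f_{ij}=0$ elsewhere. The degrees are at most $k+1$.

By Step 4, some $\theta$ has $P(\theta)=R'_{\Fh J}$ and $Q(\theta)=R'_{I\Gh}$. For this $\theta$, the skeleton formula gives $f_{ij}(\theta)=\det(R'_{IJ})\,(R_{ij}-R'_{ij})$ on $\Fh\times\Gh$, where an empty determinant is $1$. So $Z(\theta)$ is exactly the set of disagreements in $\Fh\times\Gh$. Its size is $\eps n_1n_2\geq2^\ell n_1n_2/(16N)$, as required.
\end{proof}

\end{document}
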